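# A Reduct and a Canonical Well-Founded Semantics for Function-Free Higher-Order Logic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We define a Gelfond–Lifschitz reduct for function-free higher-order logic programs over a finite universe. Every argument is passed together with a frozen copy, and negation consults only that copy. Each resulting three-valued stable model induces a classical three-valued stable model of the generally infinite ground instantiation, and the least precise one induces its well-founded model. Unused higher-order definitions never change the answer sets, and a program without negation or existential predicate variables has exactly one answer set. We then prove that the well-founded part of this semantics is forced. It is the only semantics that is classical whenever grounding is finite, ignores unused definitions and calls to the identity predicate, and permits the replacement of indistinguishable templates. It also has a fully abstract model that is finite at every type. Hence, over a given finite universe, interchangeability under the well-founded semantics is decidable for predicates of every order.

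## 1 Introduction

A main attraction of higher-order logic programming is that a recurring pattern of rules can be written once and kept in a library. Bogaerts et al. (2024) brought this possibility to answer set programming by giving the language $\mathcal{HOL}$ stable and well-founded semantics based on Approximation Fixpoint Theory (AFT). They left open whether the reduct of Gelfond and Lifschitz (1988) has a meaningful higher-order form. The obstacle is the rule `neg X :- ~X`, after which a program can use negation without displaying it.

There are now several competing semantics. Charalambidis et al. (2026) proposed an equilibrium semantics, showed that it disagrees with the AFT one, and asked which answer set semantics is the correct one. Well-founded semantics have been proposed by Charalambidis et al. (2018) and by Bogaerts et al. (2024). One can also follow Bezem (1999) and apply the classical definitions to the ground instantiation. That instantiation is usually infinite, however, and its well-founded and stable models need not interpret predicates as ordinary relations (Rondogiannis and Symeonidou 2017, 2018).

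In this paper we construct a higher-order reduct, and we prove that the well-founded semantics it yields is the only one satisfying three postulates about grounding and abstraction. Like Bogaerts et al., we work without function symbols and over a finite universe.

The idea of the reduct is to freeze arguments. We cannot tell from a call whether an argument will end up under a negation. We therefore pass two values for it: the one derived so far, and the one it has in the candidate model. All semantic domains remain finite. Nevertheless, the least model of our reduct computes exactly the least model of the classical reduct of the infinite ground instantiation (Lemma 5.1). Our three-valued stable models consequently induce classical ones, and our well-founded model induces the classical well-founded model (Theorem 5.1). When the first-order atoms determine the higher-order atoms that they use, our answer sets are exactly the classical ones (Theorem 5.2).

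Our main result is the uniqueness of this well-founded semantics (Theorem 7.2). The postulates refer to the classical semantics only for finite propositional programs, yet they determine the meaning of recursion at every order. The proof goes through a finite model in which every element is definable and which is fully abstract (Theorems 6.2 and 6.3). In this model the identity predicate has a second definition, which inspects its argument at finitely many fixed places. Substituting that definition for the usual one makes every query depend on finitely many ground atoms (Theorem 7.1).

The uniqueness theorem concerns the well-founded semantics only. Section 7 shows that the literal analogues of its postulates for stable models are inconsistent. Proofs are in the appendices.

## 2 A Motivating Example

The max-clique program of Bogaerts et al. (2024) guesses a set `pick` of vertices from `v` by an even loop through negation. Listing 1 moves this idiom into a library.

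*Listing 1. A generic choice predicate.*
```
out V P X    :- V X, ~(P X).
choose V P X :- V X, ~(out V P X).
pick X       :- choose v pick X.
```

Instantiating the rules needed for `pick` gives back the even loop, so classically every subset of `v` is a solution. In the AFT semantics, however, `choose` denotes intersection. The last rule then behaves like `pick X :- v X, pick X`, and `pick` must be empty. After this change, the max-clique program has no stable model on any nonempty graph. The cause is a hidden double negation, a phenomenon discussed by Rondogiannis and Symeonidou (2017) and Charalambidis et al. (2026).

In our semantics, `P` receives a pair $(x,y)$, where $x$ is the part of `pick` derived so far and $y$ is its assumed value. Then `choose v` returns $v\cap y$, whereas an intersection defined without negation returns $v\cap x$. Every subset of `v` is again a solution.

A second difficulty arises with the fixpoint combinator.

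*Listing 2. The fixpoint combinator, with `Op` of type $o\to o$.*
```
fix Op :- Op (fix Op).
```

This negation-free program has no two-valued stable model in the AFT semantics. Such a model would have to satisfy $\mathit{fix}(\mathit{neg})=\neg\,\mathit{fix}(\mathit{neg})$. It has no equilibrium model either: a total model must make $\mathit{fix}(\mathit{neg})$ true, and weakening this value gives a smaller model. Merely including `fix` in a library therefore removes all solutions. In our semantics $\mathit{fix}(\mathit{neg})$ is undefined, and this matters only to programs that use it.

## 3 $\mathcal{HOL}$ and Its Ground Instantiation

We fix a finite nonempty set $\mathit{Ind}$ of individual constants.

**Definition 3.1.** *Predicate types* $\pi$ and *argument types* $\rho$ are given by
$$\pi ::= o\mid\rho\to\pi,\qquad \rho ::= \iota\mid\pi .$$
*Terms* are built from variables, individual constants and predicate constants by well-typed application. An *atom* is a term of type $o$. A *literal* is an atom $A$, a negated atom ${\sim}A$, or an equation or disequation between individual terms. A *rule* has the form $p\,\bar R\leftarrow L_1,\dots,L_m$, where $p\,\bar R$ is an atom, $p$ is a predicate constant and $\bar R$ are distinct variables. A *program* consists of finitely many predicate constants and finitely many rules over them.

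An *extension* of a program adds new predicate constants, and rules for these constants only. Predicate constants of type $\iota\to\dots\to\iota\to o$, including $o$, are *first-order*, as are the atoms they head. The other predicate constants are *higher-order*.

A body variable that is absent from the head is *existential*. Bogaerts et al. let it range over the finitely many classical two-valued objects of its type. We treat such a rule as an abbreviation for its instances, with a constant $\mathsf{tab}_d$ for each classical object $d$. For an individual, $\mathsf{tab}_d=d$. For a relation $d$, the constant $\mathsf{tab}_d$ has one rule for each $(d_1,\dots,d_n)\in d$, whose body contains:

- $R_i\approx d_i$, if $d_i$ is an individual;
- otherwise, for every tuple $\bar e$ of arguments of $d_i$, the literal $R_i\,\overline{\mathsf{tab}_e}$ if $\bar e\in d_i$, and its negation if $\bar e\notin d_i$.

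From now on, programs have no existential variables unless we say otherwise. Only Theorem 5.4 depends on this particular way of removing them.

The truth values are $\mathsf F,\mathsf U,\mathsf T$. The *truth order* is $\mathsf F<\mathsf U<\mathsf T$, and the *precision order* is given by $\mathsf U\prec\mathsf F$ and $\mathsf U\prec\mathsf T$. Negation $\neg$ exchanges $\mathsf F$ and $\mathsf T$. Orders extend pointwise to functions and tuples.

The *ground instantiation* $\mathrm{Gr}(P)$ consists of all instances of rules of $P$ by ground terms of $P$, with equations replaced by their truth values. We regard it as a propositional program. A ground atom *depends on* the atoms of the literals in its rules, and it *reaches* the atoms at the ends of dependency paths from it, including itself. Each atom depends on finitely many atoms, but it may reach infinitely many.

Let $N$ be a three-valued valuation of the ground atoms. The *classical reduct* replaces each literal ${\sim}A$ of $\mathrm{Gr}(P)$ by the value $\neg N(A)$. We write $\gamma_P(N)$ for its $\le$-least model. We use the following standard facts (Przymusinski 1990; Van Gelder et al. 1991).

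- The fixpoints of $\gamma_P$ are the *classical three-valued stable models*. The two-valued ones are the stable models of Gelfond and Lifschitz.
- The operator $\gamma_P$ is $\preceq$-monotone. Its $\preceq$-least fixpoint is the *classical well-founded model* $W_P$, and $W_P\preceq N$ whenever $\gamma_P(N)\preceq N$.
- Both $\gamma_P$ and $W_P$ commute with restriction to a set of atoms closed under dependency. We call this *relevance*.

## 4 The Higher-Order Reduct and the Stable Model Semantics

We first give the meaning of types.

**Definition 4.1.** Let $[\![\iota]\!]=\mathit{Ind}$, with both orders discrete. The *pairs* of type $\iota$ are the pairs $(c,c)$.

Let $\pi=\rho_1\to\dots\to\rho_n\to o$. A *point* of $\pi$ is a tuple $a=(a_1,\dots,a_n)$ in which $a_i$ is a pair of type $\rho_i$. The set $[\![\pi]\!]$ consists of the functions from points to truth values that are $\preceq$-monotone in both components of every pair and $\le$-monotone in the first components. The *pairs* of type $\pi$ are all elements of $[\![\pi]\!]\times[\![\pi]\!]$.

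We call the components of a pair *live* and *frozen*, in that order. The point $a^{\downarrow}$ is obtained from $a$ by replacing each $(x,y)$ with $(y,y)$. A point is *diagonal* if $a=a^\downarrow$. We write $f(x,y)$ for the result of fixing the first argument of $f$ to $(x,y)$.

An *interpretation* assigns an element of $[\![\pi]\!]$ to each predicate constant of type $\pi$. Interpretations form a finite lattice under $\le$. First-order predicates denote ordinary three-valued relations.

**Definition 4.2.** Let $I,J$ be interpretations, and let the point $a$ supply pairs for the variables $\bar R$. The value $\langle E\rangle=\langle E\rangle^{I,J}_a$ of a term is the following pair:

1. $\langle c\rangle=(c,c)$, $\ \langle R_i\rangle=a_i$, and $\langle p\rangle=(I(p),J(p))$.
2. If $\langle E_1\rangle=(f,g)$ and $\langle E_2\rangle=(x,y)$, then $\langle E_1\,E_2\rangle=(f(x,y),\,g(y,y))$.

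If $\langle A\rangle=(x,y)$, the literal $A$ has value $x$ and the literal ${\sim}A$ has value $\neg y$. Equations and disequations have their usual values. We define $\Psi_P(I,J)(p)(a)$ as the maximum, over the rules for $p$, of the minimum value of the body literals.

For a ground term $t$, the two components of $\langle t\rangle^{J,J}$ are equal, and we denote them by $t^J$. The valuation *induced* by $J$ is $N_J(A)=A^J$.

**Lemma 4.1.** *The frozen component of $\langle E\rangle^{I,J}_a$ equals both components of $\langle E\rangle^{J,J}_{a^\downarrow}$. Moreover, $\Psi_P(I,J)$ is an interpretation, and it is $\le$-monotone in $I$ and $\preceq$-monotone in $(I,J)$.*

Thus fixing $J$ makes the program monotone, wherever its negations are hidden.

**Definition 4.3.** The *reduct* of $P$ with respect to $J$ is the operator $\Psi_P(\cdot,J)$. We denote its $\le$-least fixpoint by $\Gamma_P(J)$.

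- A *three-valued stable model* of $P$ is a fixpoint of $\Gamma_P$.
- An *answer set* of $P$ is the set of true first-order atoms of a three-valued stable model that is two-valued on all first-order atoms.
- The *well-founded model* of $P$ is its $\preceq$-least three-valued stable model.

**Proposition 4.1.** *The operator $\Gamma_P$ is $\preceq$-monotone, and every program has a well-founded model.*

## 5 Properties of the Stable Model Semantics

The following lemma relates the two reducts.

**Lemma 5.1.** *For every interpretation $J$ and ground atom $A$, the live component of $\langle A\rangle^{\Gamma_P(J),J}$ is $\gamma_P(N_J)(A)$.*

**Theorem 5.1.** *Every three-valued stable model of $P$ induces a classical three-valued stable model of $\mathrm{Gr}(P)$. The well-founded model of $P$ induces $W_P$.*

The first statement has a converse when choices are made at first order. Call an atom *relevant* if a first-order atom reaches it in $\mathrm{Gr}(P)$. For a set $w$ of first-order ground atoms, let $P[w]$ be $P$ with the rules for first-order predicates replaced by facts for $w$.

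**Theorem 5.2.** *Suppose that $W_{P[w]}$ is two-valued on the relevant atoms of $P$. Then $w$ is an answer set of $P$ if and only if it is the first-order part of a two-valued classical stable model of the rules of $\mathrm{Gr}(P)$ with relevant heads.*

By Theorem 5.4 below, the hypothesis holds whenever $P[w]$ is stratified. In particular, it holds for every $w$ when the higher-order predicates are defined without recursion, as in Listing 1.

**Theorem 5.3.**

1. *If all predicates of $P$ are first-order, its three-valued stable models and answer sets are the classical ones.*
2. *If $P$ has no negated atoms, it has exactly one answer set, the first-order part of the least model of $\mathrm{Gr}(P)$.*
3. *If $P'$ extends $P$, the three-valued stable models of $P$ are exactly the restrictions of those of $P'$. If all new predicates are higher-order, the two programs have the same answer sets.*

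The last two items use the fact that an answer set may leave unused higher-order values undefined. That relaxation could be made in other three-valued semantics too. The reduct is what provides the agreement with the ground instantiation.

Following Bogaerts et al. (2024), a program is *stratified* if its predicate constants can be assigned levels as follows. Every constant in a body has level at most that of the head, and a strictly smaller level if it occurs under negation or inside an argument. Such programs keep their meaning. For the complexity statement, $\iota$ has order $0$, $o$ has order $1$, and $\rho\to\pi$ has order $\max\{\mathrm{order}(\rho)+1,\mathrm{order}(\pi)\}$. A program of order $k+1$ has constants of order at most $k+1$ and variables of order at most $k$.

**Theorem 5.4.** *Allow existential variables, read as in Section 3.*

1. *If $P$ is stratified, $W_P$ gives every ground atom the value it has in the unique two-valued stable model of Bogaerts et al.*
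2. *For $k\ge1$, programs of order $k+1$ capture $k$-EXP under our well-founded semantics. The data complexity of answer set existence for these programs is in $k$-NEXP.*

## 6 A Fully Abstract Model for the Well-Founded Semantics

Our predicates carry more information than ordinary relations. We now determine exactly how much of it the well-founded semantics can observe. Its construction makes only one kind of hypothesis, namely that some undefined atoms are false. We restrict pairs accordingly.

**Definition 6.1.** Let $D_\iota=\mathit{Ind}$, with pairs $(c,c)$. For a predicate type $\pi$, form points as before from the pairs of its argument types. The set $D_\pi$ consists of the $\preceq$-monotone functions $f$ from points to truth values such that $f(a)=\mathsf T$ implies $f(a^\downarrow)=\mathsf T$.

Write $x\lhd y$ if $y\preceq x$ and $x,y$ are true at the same points. The *pairs* of type $\pi$ are the $(x,y)\in D_\pi\times D_\pi$ with $x\lhd y$.

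In this section and Appendix B, pairs, points and interpretations are taken in this sense. For example, the pairs of type $o$ are $(\mathsf F,\mathsf F)$, $(\mathsf F,\mathsf U)$, $(\mathsf U,\mathsf U)$ and $(\mathsf T,\mathsf T)$. For $I\lhd J$, we define $\langle E\rangle$ and $\Psi_P(I,J)$ by the clauses of Definition 4.2.

**Definition 6.2.** Call $I$ *confirmed over $J$* if $I\lhd J$ and $I\preceq\Psi_P(I,J)$. Let $J_0$ be constantly $\mathsf U$. Let $I_k$ be the $\preceq$-greatest interpretation confirmed over $J_k$, and put $J_{k+1}=\Psi_P(I_k,J_k)$. If $J$ is the limit of this sequence, the *denotation* of a ground term $t$ is $\delta(t)=t^J$.

Confirmed interpretations play the role of unfounded sets, as in the well-founded inductions of Denecker and Vennekens (2007).

**Lemma 6.1.** *The sequence is well defined, and $J_k\preceq I_k\preceq J_{k+1}$. Its limit satisfies $J=\Psi_P(J,J)$, and $J$ is the only interpretation confirmed over $J$. Denotations do not change when $P$ is extended.*

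**Theorem 6.1.** *For every ground atom $A$, $\delta(A)=W_P(A)$.*

A very restricted form of recursion suffices to define all elements of this model. We borrow the word "template" from Dasseville et al. (2015), with the following specific meaning.

**Definition 6.3.** A *template program* is one whose predicate constants can be ordered so that, in every rule $p\,\bar R\leftarrow B$, each occurrence of a predicate constant in $B$ either precedes $p$ in the order or heads a subterm identical to $p\,\bar R$. A *template* is a ground term of a template program.

Every non-recursive program is a template program, and so is Listing 2.

**Theorem 6.2.** *For every type $\rho$ and every $d\in D_\rho$, one can construct a template $\ulcorner d\urcorner$ with $\delta(\ulcorner d\urcorner)=d$.*

The main difficulty is that a ground term always evaluates to a pair with equal components, so it cannot supply the argument $(\mathsf F,\mathsf U)$. The proof obtains this pair from a recursive call, at the moment when that call is being tested for unfoundedness.

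**Theorem 6.3 (Full abstraction).** *Let $t,t'$ be ground terms of $P$ of the same predicate type $\pi$. The following are equivalent.*

1. *$\delta(t)=\delta(t')$.*
2. *$W_{P'}(c\,t)=W_{P'}(c\,t')$ for every extension $P'$ of $P$ and every ground term $c:\pi\to o$ of $P'$.*
3. *$W_{P\cup Q}(c\,t)=W_{P\cup Q}(c\,t')$ for every template program $Q$ with new predicate constants and every template $c:\pi\to o$ of $Q$.*

*Given $\mathit{Ind}$, $P$, $t$ and $t'$, these conditions are decidable.*

## 7 Uniqueness of the Well-Founded Semantics

A *semantics* is any function $S$ that assigns a truth value $S(P,A)$ to each program $P$ and ground atom $A$ of $P$. We assume no monotonicity or continuity of $S$, and no particular semantic domains.

**Lemma 7.1.** *Every ground atom of a template program reaches finitely many atoms.*

Call two templates $t,t'$ of $Q$, of the same predicate type, *indistinguishable* if $W_{Q'}(c\,t)=W_{Q'}(c\,t')$ for every template program $Q'$ extending $Q$ and every suitably typed template $c$ of $Q'$. By Lemma 7.1, this notion involves only the well-founded models of finite propositional programs. Let $\mathsf{id}_\pi$ denote a predicate whose only rule is $\mathsf{id}_\pi\,R\,\bar X\leftarrow R\,\bar X$, where $R:\pi$.

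**Definition 7.1.** We consider the following postulates.

- **Finite grounding.** If $A$ reaches finitely many atoms, $S(P,A)$ is its value in the classical well-founded model of their finitely many ground rules.
- **Abstraction.** The value $S(P,A)$ does not change when $P$ is extended. If $P$ contains $\mathsf{id}_\pi$, it also does not change when occurrences of a predicate constant $q:\pi$, in $A$ or in rule bodies, are replaced by $\mathsf{id}_\pi\,q$.
- **Replacement.** Suppose that $P$ extends a template program $Q$ with indistinguishable templates $t,t'$. Then $S(P,A)$ does not change when occurrences of $t$, in $A$ or in bodies of rules outside $Q$, are replaced by $t'$.

Replacement is a black-box principle: if no template can distinguish two templates, then no program can.

Let $\mathsf{memo}_\pi=\ulcorner\delta(\mathsf{id}_\pi)\urcorner$, as constructed in the proof of Theorem 6.2. Obtain $P^m$ from $P$ by replacing every predicate constant $q:\pi$ in a rule body by $\mathsf{memo}_\pi\,q$, and then adding the templates $\mathsf{memo}_\pi$ and $\mathsf{id}_\pi$ under new names. Obtain $A^m$ from $A$ by the same replacement.

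**Theorem 7.1.** *For every program $P$ and ground atom $A$, the atom $A^m$ reaches finitely many atoms in $\mathrm{Gr}(P^m)$.*

**Theorem 7.2 (Uniqueness).** *Exactly one semantics satisfies Finite grounding, Abstraction and Replacement. It is $S(P,A)=W_P(A)$, the valuation induced by the well-founded model of Definition 4.3.*

The well-founded semantics of Charalambidis et al. (2018) and Bogaerts et al. (2024) identify double negation with the identity. They therefore give `p :- neg (neg p)` the meaning of `p :- id p`, and so violate Finite grounding. Theorem 7.2 shows that there is only one way to meet that postulate together with the other two.

For stable models, the first two postulates are already incompatible. Consider Listing 3, where `q` has no rules.

*Listing 3. A higher-order choice.*
```
ch R  :- ~(nch R).      a :- ch q.          id R :- R.
nch R :- ~(ch R).       b :- ch (id q).
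```

The relevant ground program is finite, and it has a classical stable model containing `a` but not `b`. With `q` in place of `id q`, it has no such model. Our semantics treats the two versions alike, with answer sets $\emptyset$ and $\{\mathtt a,\mathtt b\}$. This also shows that the hypothesis of Theorem 5.2 cannot be dropped.

## 8 Related and Future Work

The closest work is that of Bogaerts et al. (2024) and Charalambidis et al. (2026). The latter interpret types by monotone functions over the three values of here-and-there logic, and prove definability and strong equivalence theorems for that semantics. Our pairs resemble the two worlds of that logic, and the doubled predicates of Ferraris et al. (2011). A frozen higher-order argument in our model, however, still records how it treats its own live and frozen arguments. This is what allows `fix` to distinguish the identity from double negation. At first order, $\Psi_P$ is the two-argument operator described by Fitting (2002).

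The valuation $W_P$ is itself not new. Rondogiannis and Symeonidou (2017) studied it, with existential variables ranging over ground terms, and showed that it is not extensional over three-valued relations. They also obtained an extensional refinement with infinitely many truth values (Rondogiannis and Symeonidou 2018). For our setting, Theorem 6.3 identifies the exact finite information that three-valued relations omit, and Theorem 7.2 characterizes $W_P$ by postulates.

Indexing the uses of an argument by what was crossed on the way to them is an idea from higher-order model checking. It appears in the types of Kobayashi and Ong (2009), and in the finite models of Grellois and Melliès (2015) and Salvati and Walukiewicz (2015). Live and frozen components are a two-colour form of it, and the computability of $W_P(A)$ is what one would expect from those works. Our contributions are its use as a reduct, and the definability, full abstraction and uniqueness theorems.

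The passage from definability to full abstraction follows Plotkin (1977) and Milner (1977). Our definability proof uses two-point interpolation in the manner of Baker and Pixley (1975), and Appendix C uses the computability method of Tait (1967). The decidability in Theorem 6.3 contrasts with the undecidability of observational equivalence in finitary PCF (Loader 2001).

Several questions remain. Our definability proof depends on finiteness and does not cover function symbols. The templates it produces are very large, so Theorem 7.1 is not a practical grounder. Finally, equality under $\delta$ does not imply interchangeability for answer sets: the bodies $R\vee{\sim}R$ and ${\sim}{\sim}R\vee{\sim}R$ give a counterexample. A fully abstract model for answer sets, and postulates that account for higher-order choice, are left open.

## Appendix A. Proofs of Sections 4 and 5

We omit the subscript $P$ when it is clear. We write $E[\bar s]$ for the result of substituting $\bar s$ for the head variables. Evaluating $E[\bar s]$ is the same as evaluating $E$ at the point $(\langle s_1\rangle,\dots,\langle s_n\rangle)$.

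**Proof of Lemma 4.1.** The frozen component of an application uses only frozen components, so the first claim follows by induction on $E$. Both components of $(f(x,y),g(y,y))$ are $\preceq$-monotone in $f,g,x,y$, and the live component is $\le$-monotone in $f,x$. Minimum and maximum are monotone in both orders. Negation is $\preceq$-monotone and is applied only to frozen components. This gives the required monotonicity both in the point and in $(I,J)$. ∎

**Proof of Proposition 4.1.** Let $J\preceq J'$. Iterate $\Psi(\cdot,J)$ and $\Psi(\cdot,J')$ from the constantly false interpretation. By Lemma 4.1, corresponding iterates are related by $\preceq$. Both sequences become constant, so $\Gamma(J)\preceq\Gamma(J')$. The interpretations form a finite $\preceq$-poset with a least element, so $\Gamma$ has a $\preceq$-least fixpoint. ∎

**Proof of Lemma 5.1.** Put $G=\gamma(N_J)$, and let $H(A)$ be the live component in the statement. Since $\Gamma(J)=\Psi(\Gamma(J),J)$, the valuation $H$ is a model of the classical reduct with respect to $N_J$. Thus $G\le H$.

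For the converse, define $x\sqsubseteq t$, for ground $t$, by induction on types. At $\iota$ it means $x=t$. At a predicate type it means that
$$x\big((x_1,s_1^J),\dots,(x_n,s_n^J)\big)\le G(t\,\bar s)\quad\text{whenever } x_i\sqsubseteq s_i \text{ for all } i.$$
Then $f\sqsubseteq t$ and $x\sqsubseteq s$ imply $f(x,s^J)\sqsubseteq t\,s$.

Suppose that $I(p)\sqsubseteq p$ for all $p$, and that $x_i\sqsubseteq s_i$. By induction on $E$, its value under $(I,J)$ at the point $((x_i,s_i^J))_i$ is a pair $(x,E[\bar s]^J)$ with $x\sqsubseteq E[\bar s]$. So each rule body has value at most that of its reduced ground instance under $G$. Since $G$ is a model of the reduct, $\Psi(I,J)(p)\sqsubseteq p$.

The constantly false interpretation satisfies the supposition, and hence so does $\Gamma(J)$. Taking $E=A$ gives $H(A)\le G(A)$. ∎

The next construction lets us count the unfoldings of one occurrence of a predicate, without counting those inside its arguments. Let $N$ be a classical three-valued stable model of $\mathrm{Gr}(P)$. A *labelled term* is a ground term in which each occurrence of a predicate constant has a label in $\mathbb N\cup\{\infty\}$. We identify $p^\infty$ with $p$, and write $|t|$ for $t$ with its labels erased.

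For each rule $p\,\bar R\leftarrow B$, each label $n\ge1$ and all labelled $\bar s$, form the rule
$$p^n\,\bar s\leftarrow B^{n-1}[\bar s].$$
Here $B^{n-1}$ gives every predicate constant of $B$ the label $n-1$, with $\infty-1=\infty$. Replace each literal ${\sim}A$ by $\neg N(|A|)$, and let $L$ be the least model of the resulting rules. There are no rules for $p^0$, so $L(p^0\,\bar s)=\mathsf F$.

**Lemma A.1.** *$L$ agrees with $N$ on unlabelled atoms. For fixed labelled $\bar s$, we have $L(p^n\,\bar s)=L(p\,\bar s)$ for all sufficiently large $n$.*

*Proof.* The unlabelled atoms are closed under dependency, and their rules form the classical reduct. So $L$ agrees there with $\gamma(N)=N$.

Let $L_k$ be the $k$-th stage in the construction of $L$. Induction on $k$ shows that raising labels cannot decrease $L_k$, and that replacing labels $\ge k$ by other labels $\ge k$ does not change it. Choose $k$ with $L(p\,\bar s)=L_k(p\,\bar s)$. For $n\ge k$,
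$$L(p^n\,\bar s)\le L(p\,\bar s)=L_k(p^n\,\bar s)\le L(p^n\,\bar s).\qquad∎$$

**Proof of Theorem 5.1.** The first statement is Lemma 5.1 with $\Gamma(J)=J$. For the well-founded model $M$, it gives $W_P\preceq N_M$. To prove the converse, construct $L$ from $N=W_P$.

We define two relations by induction on types. A pair $(c,c)$ *fits* the individual $c$. At a predicate type:

- $x$ *approximates* the labelled term $t$ if $x(a)\preceq L(t\,\bar s)$ whenever each $a_i$ fits the labelled term $s_i$;
- $(x,y)$ *fits* $t$ if $x$ approximates $t$ and $y$ approximates $|t|$.

If $(x,y)$ fits $s$, then $(y,y)$ fits $|s|$. It follows that application preserves fitting.

Suppose that $J(p)$ approximates $p$ for all $p$. Let $K_n$ be the $n$-th iterate of $\Psi(\cdot,J)$ from the constantly false interpretation. We claim that $K_n(p)$ approximates $p^n$. For $n=0$, both sides are false.

Assume the claim for $n$, and let $a$ fit $\bar s$. Each $(K_n(q),J(q))$ fits $q^n$, so the value $(x,y)$ of a body atom $E$ fits $E^n[\bar s]$. Thus
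$$x\preceq L(E^n[\bar s])\qquad\text{and}\qquad \neg y\preceq\neg N(|E^n[\bar s]|).$$
Taking minima and maxima gives $K_{n+1}(p)(a)\preceq L(p^{n+1}\,\bar s)$, which proves the claim.

For large $n$ we have $K_n=\Gamma(J)$. By Lemma A.1, $\Gamma(J)(p)$ therefore approximates $p$. The constantly undefined interpretation satisfies our supposition, and iterating $\Gamma$ from it reaches $M$. So $(M(p),M(p))$ fits $p$ for all $p$. By closure under application, $N_M\preceq W_P$. ∎

**Proof of Theorem 5.2.** We first record a fact about propositional programs. Let $N$ be a classical three-valued stable model that is two-valued on a set $X$ of atoms. Then $N$ remains stable if the rules for $X$ are replaced by facts for its true members. Indeed, $N$ is a model of the new reduct. The least model $N'\le N$ of that reduct agrees with $N$ on $X$, so it also satisfies the old reduced rules for $X$. Hence $N\le N'$.

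Suppose that the three-valued stable model $M$ yields the answer set $w$. By Theorem 5.1 and this fact, $N_M$ is stable for both $\mathrm{Gr}(P)$ and $\mathrm{Gr}(P[w])$. Thus $W_{P[w]}\preceq N_M$, and $N_M$ is two-valued on the relevant atoms. By relevance, its restriction is the required stable model.

Conversely, let $N$ be a two-valued stable model of the relevant rules, with first-order part $w$. The relevant atoms are also closed under dependency in $\mathrm{Gr}(P[w])$. By the fact above, $W_{P[w]}\preceq N$ on them, and the hypothesis gives equality.

Let $K$ be the well-founded model of $P[w]$, so that $N_K=W_{P[w]}$. By Lemma 5.1 and relevance, $\Gamma_P(K)$ has first-order part $w$, as does $K$. Hence $\Gamma_P(K)$ is a fixpoint of $\Psi_{P[w]}(\cdot,K)$, and so $K\le\Gamma_P(K)$.

On higher-order predicates, $\Psi_P(K,K)$ equals $K$. On first-order predicates, it is at most $\Psi_P(\Gamma_P(K),K)=\Gamma_P(K)$, which agrees there with $K$. Thus $\Psi_P(K,K)\le K$, and so $\Gamma_P(K)\le K$. Therefore $K$ is a three-valued stable model of $P$ that yields $w$. ∎

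**Proof of Theorem 5.3.** For (1), interpretations are just valuations and $\Gamma_P=\gamma_P$.

For (2), the only fixpoint of $\gamma_P$ is the two-valued least model of $\mathrm{Gr}(P)$. The claim follows from Proposition 4.1 and Theorem 5.1.

For (3), the old rules mention only old predicates. So the restriction of $\Gamma_{P'}(J)$ is $\Gamma_P$ applied to the restriction of $J$, and fixpoints restrict to fixpoints. Conversely, let $\Gamma_P(M)=M$. The interpretations of $P'$ that extend $M$ form a finite $\preceq$-poset with a least element. The monotone operator $\Gamma_{P'}$ maps this poset into itself, so it has a fixpoint there. ∎

**Proof of Theorem 5.4.** (1) Let $M$ be the stable model of Bogaerts et al. (2024). It is the least pre-fixpoint of their monotone operator $A_P(\cdot,M)_1$. They show in their Appendix C that if $X\le M$ agrees with $M$ below level $n$, then $A_P(X,M)_1$ agrees with the classical immediate consequences of $X$ on levels up to $n$. Let $X$ be $M$ with level $n$ replaced by the least solution of its rules over the lower levels. Then $X\le M$ is a pre-fixpoint, so $X=M$. Thus $M$ is obtained by taking least solutions level by level.

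Relate classical objects to ground terms as follows. An individual is related to itself. A relation $d$ is related to $t$ if $W_P(t\,\bar s)=d(\bar d)$ whenever each $d_i$ is related to $s_i$. Application preserves this relation. By induction on types, $d$ is related to $\mathsf{tab}_d$: on arguments related to $\bar d$, the body written for a tuple $\bar d'$ is true if $\bar d'=\bar d$, and false otherwise.

We show by induction on levels that $M(p)$ is related to $p$. Consider a rule of the current level, with related values for all its variables. A literal containing no constant of this level has the same value on both sides. By stratification, every other literal is a positive atom $q\,\bar E$ with no constant of this level in $\bar E$, so its arguments are again related. The atoms $p\,\bar s$ and the corresponding tuples $p(\bar d)$ therefore satisfy matching negation-free systems of rules. Both $W_P$ and $M$ give the least solutions of these systems, and induction on their stages shows that they agree. Closure under application gives the claim for all ground atoms.

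(2) Write $\exp_j$ for $j$-fold exponentiation. For $n$ individuals, a fixed type of order $j\ge1$ has at most $\exp_{j-1}(n^{O(1)})$ points and $\exp_j(n^{O(1)})$ elements. For a fixed program of order $k+1$, both the expansion of existential variables and the table of an interpretation thus have size $\exp_k(n^{O(1)})$. The monotone iterations that compute $\Gamma$ and the well-founded model have length linear in the table size. This gives the upper bound $k$-EXP. Guessing $M$ and checking $\Gamma(M)=M$ gives the bound for answer sets.

Charalambidis et al. (2025) prove that every generic query in $k$-EXP is expressed by a stratified program of order $k+1$ under the semantics of Bogaerts et al. By (1), the same program expresses it under ours. ∎

## Appendix B. Proofs of Section 6

Obtain $a^\uparrow$ from a point $a$ by replacing each $(x,y)$ with $(x,x)$. Then $a^\downarrow\preceq a\preceq a^\uparrow$. Two elements of $D_\pi$ are *compatible* if there is no point at which one is true and the other false. In that case their pointwise $\preceq$-join $x\sqcup y$ belongs to $D_\pi$. Two individuals are compatible if they are equal.

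**Proof of Lemma 6.1.** We first check that application produces pairs. Let $(f,g)$ and $b=(x,y)$ be pairs, and suppose that $f(b,a)=\mathsf T$. Then $f((y,y),a^\downarrow)=\mathsf T$, so $f(b,a^\downarrow)=\mathsf T$ and $g((y,y),a)=\mathsf T$. Also $g(y,y)\preceq f(x,y)$. Hence partial applications belong to $D$, and $f(x,y)\lhd g(y,y)$.

As in Lemma 4.1, evaluation is $\preceq$-monotone, and frozen components depend only on $J$ and $a^\downarrow$. Whether a literal is true now depends only on the frozen component. Therefore
$$\Psi(I,J)(p)(a)=\mathsf T\iff\Psi(J,J)(p)(a^\downarrow)=\mathsf T.\tag{1}$$
In particular, $\Psi(I,J)$ is an interpretation.

Assume that $J_k\preceq\Psi(J_k,J_k)$, which holds for $k=0$. Then $J_k$ is confirmed over itself. Any two interpretations confirmed over $J_k$ are true at the same points, and their join is confirmed by monotonicity. So $I_k$ exists, and $J_k\preceq I_k\preceq J_{k+1}$. Monotonicity gives $J_{k+1}\preceq\Psi(J_{k+1},J_{k+1})$. By finiteness, eventually $J_k=I_k=J_{k+1}$, which gives both claims about the limit.

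Finally, consider an extension of $P$. A confirmed interpretation of the extension restricts to a confirmed interpretation of $P$. A confirmed interpretation of $P$ extends to a confirmed one by using $J_k$ on the new predicates. By induction, the two sequences agree on the predicates of $P$. ∎

**Proof of Theorem 6.1.** We prove the two precision inequalities separately.

*Part 1: $\delta(A)\preceq W_P(A)$.* Construct $L$ from $W_P$ as in Lemma A.1. A pair $(c,c)$ *matches* the individual $c$. At a predicate type, define:

- $x\vDash^- t$, for labelled $t$, if $x(a)=\mathsf F$ implies $L(t\,\bar s)=\mathsf F$ whenever $a$ matches the labelled terms $\bar s$;
- $y\vDash t$, for unlabelled $t$, if $y\vDash^- t$, and $y(a)=\mathsf T$ implies $W_P(t\,\bar s)=\mathsf T$ whenever $a$ is diagonal and matches the unlabelled terms $\bar s$;
- $(x,y)$ *matches* $t$ if $x\vDash^- t$ and $y\vDash|t|$.

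If $(x,y)$ matches $s$, then $(y,y)$ matches $|s|$. Hence application preserves matching. We prove by induction on $k$ that $J_k(p)\vDash p$ for all $p$. The case $k=0$ is vacuous.

For the step, we first show by induction on $n$ that $I_k(p)\vDash^-p^n$ for all $p$. This is clear for $n=0$. If it holds for $n$, then $(I_k(q),J_k(q))$ matches $q^n$ for every $q$. Suppose that $a$ matches $\bar s$ and $J_{k+1}(p)(a)=\mathsf F$. Every rule for $p$ then has a false literal. By matching, the corresponding literal in the rule for $p^{n+1}\,\bar s$ is false under $L$. Thus $J_{k+1}(p)\vDash^-p^{n+1}$. Since $I_k\preceq J_{k+1}$, also $I_k(p)\vDash^-p^{n+1}$.

Lemma A.1 now gives $J_{k+1}(p)\vDash^-p$. Next, suppose that $J_{k+1}(p)(a)=\mathsf T$, where $a$ is diagonal and matches the unlabelled terms $\bar s$. By (1), some body is true under $(J_k,J_k)$ at $a$. Each $(J_k(q),J_k(q))$ matches $q$, so the corresponding ground body is true in $W_P$. Hence $W_P(p\,\bar s)=\mathsf T$, which completes the induction.

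It follows that $(\delta(A),\delta(A))$ matches $A$, and so $\delta(A)\preceq W_P(A)$.

*Part 2: $W_P(A)\preceq\delta(A)$.* Let $J$ be the limit, and put $N=N_J$ and $G=\gamma(N)$. Since $J=\Psi(J,J)$, the valuation $N$ is a model of its own classical reduct. So $G\le N$. It suffices to prove that $G(A)=\mathsf F$ implies $N(A)=\mathsf F$. For then $\gamma(N)\preceq N$, and hence $W_P\preceq N$. We do this by turning the atoms that are false in $G$ into a confirmed interpretation.

*Step (a).* Define $C(z,t)$, for ground $t$, by induction on types. At $\iota$ it means $z=t$. At a predicate type it means that $z$ is compatible with $\delta(t)$ and that
$$\text{if } C(z_i,s_i)\text{ for all } i \text{ and } z\big(((z_i,z_i))_i\big)=\mathsf T,\text{ then } G(t\,\bar s)\ne\mathsf F.\tag{2}$$

If $C(z,t)$ and $C(z',s)$, then $C(z(z',z'),t\,s)$. Condition (2) is immediate. For compatibility, put $j=z'\sqcup\delta(s)$. The elements $z(z',z')$ and $\delta(t\,s)$ lie below the compatible elements $z(j,j)$ and $\delta(t)(j,j)$.

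We claim that $C(J_k(p),p)$ for all $k$ and $p$. Compatibility holds because $J_k\preceq J$, and (2) is vacuous for $k=0$. Suppose that the premises of (2) hold for $J_{k+1}(p)$. By (1), some body is true under $(J_k,J_k)$. By the induction hypothesis and closure under application, the positive atoms of its ground instance are not false in $G$, and its negated atoms are not true in $N$. Thus $G(p\,\bar s)\ne\mathsf F$. This proves the claim, and hence $C(\delta(t),t)$ holds for every ground $t$.

*Step (b).* By induction on types, we construct pairs $(\varepsilon(t),\delta(t))$ such that
$$C(z,t)\iff z\text{ is compatible with }\varepsilon(t).\tag{3}$$
For an individual, put $\varepsilon(c)=c$. At a predicate type, let $X_t$ be the set of points $a$ for which there are ground terms $\bar s$ with
$$G(t\,\bar s)=\mathsf F\quad\text{and}\quad(\varepsilon(s_i),\delta(s_i))\preceq a_i\ \text{ for all } i.$$

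Condition (2) holds exactly when $z$ is nowhere true on $X_t$. Indeed, suppose that $z(a)=\mathsf T$ and that $\bar s$ witnesses $a\in X_t$. Then $z(a^\uparrow)=\mathsf T$. The live component of $a_i$ is compatible with $\varepsilon(s_i)$, so by (3) at smaller types, (2) fails. Conversely, suppose that $\bar z,\bar s$ violate (2). By (3), the joins $z_i\sqcup\varepsilon(s_i)$ exist. They form a diagonal point of $X_t$ at which $z$ is true.

By Step (a), $\delta(t)$ is nowhere true on the upward closed set $X_t$. Let $\varepsilon(t)$ be $\mathsf F$ on $X_t$ and equal to $\delta(t)$ elsewhere. Then $\varepsilon(t)$ belongs to $D$, we have $\varepsilon(t)\lhd\delta(t)$, and (3) holds. The definition also gives
$$\varepsilon(t\,s)\preceq\varepsilon(t)(\varepsilon(s),\delta(s)),\qquad\text{and}\qquad G(A)=\mathsf F\ \Rightarrow\ \varepsilon(A)=\mathsf F.\tag{4}$$

*Step (c).* Put $I(p)=\varepsilon(p)$, so that $I\lhd J$. For ground $\bar s$, let $a=((\varepsilon(s_i),\delta(s_i)))_i$. By (4) and induction on $E$,
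$$\langle E\rangle_a^{I,J}=(x,\delta(E[\bar s]))\quad\text{for some } x\succeq\varepsilon(E[\bar s]).\tag{5}$$

If $G(p\,\bar s)=\mathsf F$, every reduced rule for $p\,\bar s$ has a literal that is false under $G$. By (4) and (5), the corresponding literal is false under $(I,J)$ at $a$. Thus $\Psi(I,J)(p)$ is false at $a$, and by monotonicity it is false throughout $X_p$. Outside $X_p$, the function $I(p)$ agrees with $J(p)$, and $J=\Psi(J,J)\preceq\Psi(I,J)$.

So $I$ is confirmed over $J$, and Lemma 6.1 gives $I=J$. For a ground atom $A$, (5) now reads $\varepsilon(A)\preceq\delta(A)$. By (4), $G(A)=\mathsf F$ implies $N(A)=\mathsf F$, as required. ∎

For the next proof we allow rule bodies to be formulas built with $\wedge$, $\vee$ and ${\sim}$. Each compound subformula abbreviates a new non-recursive predicate applied to the head variables. Since $J=\Psi(J,J)$, denotations are computed by evaluating $\wedge$ and $\vee$ componentwise on pairs, with ${\sim}(x,y)=(\neg y,\neg y)$. By the *value* of a formula we mean its live component. We also use the template $\mathsf{undef}\leftarrow{\sim}\mathsf{undef}$, whose denotation is $\mathsf U$.

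**Proof of Theorem 6.2.** Individuals name themselves. For a diagonal point $a=((y_i,y_i))_i$, write $\ulcorner a\urcorner$ for the sequence of the templates $\ulcorner y_i\urcorner$.

We use induction on $\pi=\rho_1\to\dots\to\rho_n\to o$. Along with the names of its elements, we construct for each point $a$ of $\pi$ a template $\mathsf{test}_a:\pi\to o$ whose denotation is
$$h_a(f,g)=\begin{cases}\mathsf F&\text{if } f(a)=\mathsf F,\\ \mathsf U&\text{otherwise.}\end{cases}$$

*Tests.* If $a_i=(x,y)$ has predicate type, define
$$\mathsf{mix}_i\,Z\,\bar X\leftarrow\ulcorner x\urcorner\,\bar X\ \vee\ (Z\wedge\ulcorner y\urcorner\,\bar X).$$
Since $x\lhd y$, we have $\max(x,\min(\mathsf U,y))=y$. So when $Z$ evaluates to $(\mathsf F,\mathsf U)$, the term $\mathsf{mix}_i\,Z$ evaluates to $(x,y)$. Define
$$\mathsf{test}_a\,R\leftarrow\mathsf{undef},\ R\,E_1\cdots E_n,$$
where $E_i$ is $c$ if $a_i=(c,c)$ has type $\iota$, and is $\mathsf{mix}_i\,(\mathsf{test}_a\,R)$ otherwise. This rule has the form allowed by Definition 6.3.

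We first show by induction on $k$ that $J_k(\mathsf{test}_a)\preceq h_a$. The literal $\mathsf{undef}$ has value $\mathsf U$ at every stage, so the body is never true. Bind $R$ to $(f,g)$ with $f(a)\ne\mathsf F$. Then $g(a)\ne\mathsf F$, so $J_k(\mathsf{test}_a)(g,g)=\mathsf U$. Under $(I_k,J_k)$, the term $\mathsf{test}_a\,R$ therefore evaluates to a pair $\preceq(\mathsf F,\mathsf U)$. Since $I_k,J_k\preceq J$, the terms $\bar E$ evaluate to a point $\preceq a$, at which $f$ is not false. Hence $J_{k+1}(\mathsf{test}_a)(f,g)=\mathsf U$.

Now let $I$ agree with $J$, except that $I(\mathsf{test}_a)=h_a$. We have just shown that $I\lhd J$. If $f(a)=\mathsf F$, then under $(I,J)$ the term $\mathsf{test}_a\,R$ evaluates to a pair $\succeq(\mathsf F,\mathsf U)$. So $\bar E$ evaluates to a point $\succeq a$, and the body is false. On the other predicates, $I$ agrees with $J\preceq\Psi(I,J)$. Thus $I$ is confirmed over $J$, and Lemma 6.1 gives $\delta(\mathsf{test}_a)=h_a$.

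*Recognizing points.* For a point $b$ of $\pi$, let $\mathit{above}_b(\bar R)$ be the disjunction of the following formulas. If $b_i=(c,c)$ has type $\iota$, include $\mathsf{undef}\wedge(R_i\not\approx c)$. If $b_i=(x,y)$ has predicate type, include, for each point $a$ of $\rho_i$:

- $\mathsf{test}_a\,R_i$, if $x(a)=\mathsf F$;
- ${\sim}{\sim}(\mathsf{test}_a\,R_i)$, if $y(a)=\mathsf F$;
- $\mathsf{undef}\wedge{\sim}(R_i\,\ulcorner a^\downarrow\urcorner)$, if $y(a)=\mathsf T$.

With $R_i$ bound to $(f,g)$, these three formulas are false exactly when $f(a)=\mathsf F$, $g(a)=\mathsf F$ and $g(a)=\mathsf T$, respectively. Otherwise they are undefined. The two components of a pair are true at the same points. Hence, at a point $e$:

- $\mathit{above}_b$ has value $\mathsf F$ if $b\preceq e$, and $\mathsf U$ otherwise;
- ${\sim}\mathit{above}_b$ has value $\mathsf T$ if $b\preceq e^\downarrow$, and $\mathsf U$ otherwise.

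*Separating points.* Let $d\in D_\pi$. Let $b$ be a diagonal point with $d(b)=\mathsf T$, and let $b'$ be a point with $d(b')=\mathsf F$. We construct a literal $\mathit{sep}_{b,b'}$ that is false at $b'$ and true at every $e$ with $e^\downarrow=b$.

For some $i$, the live components of $b_i$ and $b'_i$ are incompatible. Otherwise their joins would form a diagonal point above both $b$ and $b'$, contradicting the monotonicity of $d$.

If $b_i=(c,c)$ has type $\iota$, take $R_i\approx c$. Otherwise write $b_i=(y,y)$ and $b'_i=(x',y')$, and choose $a$ with $\{y(a),x'(a)\}=\{\mathsf T,\mathsf F\}$. If $y(a)=\mathsf T$, take $R_i\,\ulcorner a^\uparrow\urcorner$. If $y(a)=\mathsf F$, take its negation, which is false at $b'$ because $x'\lhd y'$ gives $y'(a)=\mathsf T$.

*Names.* Let $b$ range over the diagonal points at which $d$ is true, and $b'$ over the points at which $d$ is false. Define
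$$\ulcorner d\urcorner\,\bar R\leftarrow\bigvee_b\Big({\sim}\mathit{above}_b\wedge\bigwedge_{b'}\mathit{sep}_{b,b'}\Big)\ \vee\ \Big(\mathsf{undef}\wedge\bigwedge_{b'}\mathit{above}_{b'}\Big).\tag{6}$$
Evaluate the body at a point $e$.

- If $d(e)=\mathsf T$, the disjunct for $b=e^\downarrow$ is true.
- If $d(e)=\mathsf F$, the conjunct for $b'=e$ makes every disjunct false.
- If $d(e)=\mathsf U$, no $b$ lies below $e^\downarrow$ and no $b'$ lies below $e$. So no disjunct is true, and the last one is undefined.

Thus $\delta(\ulcorner d\urcorner)=d$. ∎

**Proof of Theorem 6.3.** By Lemma 6.1 and Theorem 6.1, $W_{P'}(c\,t)=\delta(c)(\delta(t),\delta(t))$. So the first condition implies the second, which implies the third.

Assume the third condition, and let $a$ be a point of $\pi$. We have $\delta(t)(a)=\mathsf F$ exactly when $\mathsf{test}_a\,t$ is false. We have $\delta(t)(a)=\mathsf T$ exactly when $c\,t$ is true, where $c\,R\leftarrow R\,\ulcorner a^\downarrow\urcorner$. The same holds for $t'$, so $\delta(t)=\delta(t')$.

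Definition 6.2 is an effective iteration over finite sets, which gives decidability. ∎

## Appendix C. Proofs of Section 7

Let $X$ be a finite set of ground atoms. An *$X$-path* is a dependency path on which no atom, except possibly the last, belongs to $X$. We define *$X$-finite* ground terms by induction on types.

- Every individual is $X$-finite.
- An atom is $X$-finite if the $X$-paths from it have finitely many endpoints.
- A term $t$ of any other predicate type is $X$-finite if the atom $t\,\bar s$ is $Y$-finite for every finite $Y\supseteq X$ and all $Y$-finite $\bar s$.

This property is preserved by enlarging $X$ and by application. Members of $X$ are $X$-finite, and so is any atom that depends only on $X$-finite atoms.

**Proof of Lemma 7.1.** We prove that every predicate constant $p$ of a template program is $\emptyset$-finite, in any extension of that program. The lemma then follows by closure under application.

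Use induction along the order of Definition 6.3. Let $\bar s$ be $Y$-finite, and put $A=p\,\bar s$. Every atom on which $A$ depends is built by application from earlier predicates, individuals, the terms $\bar s$ and $A$ itself. All these are $(Y\cup\{A\})$-finite. Cutting each $Y$-path from $A$ at its last visit to $A$ shows that $A$ is $Y$-finite. ∎

**Proof of Theorem 7.1.** For a term $t$ of predicate type, call the atoms $\mathsf{test}_a\,t$, and the atoms $t\,\ulcorner a\urcorner$ with $a$ diagonal, the *probes* of $t$. There are finitely many of them. In formula (6), a predicate variable occurs only in its probes.

Let $X$ consist of the probes of all predicate constants $q$ of $P$. We claim that $\mathsf{memo}\,q$ is $X$-finite. Let $Y\supseteq X$, and let $\bar s$ be $Y$-finite. Through finitely many auxiliary atoms, $\mathsf{memo}\,q\,\bar s$ leads only to $\mathsf{undef}$, to probes of $q$ and to probes of the $s_i$. The probes of $q$ belong to $Y$. The remaining atoms are $Y$-finite, because templates are $\emptyset$-finite by the preceding proof. This proves the claim.

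It follows that $A^m$ is $X$-finite. It also follows that, for $X$-finite $\bar s$, the atom $q\,\bar s$ depends only on $X$-finite atoms, since every predicate constant in the bodies of the rules for $q$ is wrapped in $\mathsf{memo}$.

Now consider the members of $X$. A probe $q\,\ulcorner a\urcorner$ has the form just discussed. A probe $Z=\mathsf{test}_a\,q$ depends on $\mathsf{undef}$ and on an atom $q\,\bar s$ whose arguments are individuals or terms $\mathsf{mix}_i\,Z$. These arguments are $X$-finite because $Z\in X$, so $q\,\bar s$ is $X$-finite too. Thus every member of $X$ depends only on $X$-finite atoms.

Cut any dependency path from $A^m$ at its last visit to $X$, if there is one. Its endpoint belongs to $X$, or ends an $X$-path from $A^m$, or ends an $X$-path from one of the finitely many atoms on which members of $X$ depend. There are finitely many such endpoints. ∎

**Proof of Theorem 7.2.** *Existence.* By relevance, $W$ satisfies Finite grounding and is unchanged by extensions.

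For the rest of Abstraction, use the model of Section 4. Whatever $I$ and $J$ are, $\Psi(I,J)(\mathsf{id}_\pi)$ is the function $((f,g),a)\mapsto f(a)$. If both $I$ and $J$ assign this function to $\mathsf{id}_\pi$, then $\langle\mathsf{id}_\pi\,q\rangle=\langle q\rangle$. For such $J$, the reducts of the original and the modified program therefore have the same fixpoints. So the two programs have the same three-valued stable models, and these give the two versions of $A$ the same value. Theorem 5.1 now gives Abstraction.

For Replacement, let $t,t'$ be indistinguishable templates of $Q$. By Theorem 6.3, $\delta(t)=\delta(t')$. Form an extension $P^*$ of $Q$ as follows.

1. For each predicate $q$ of $P$ outside $Q$, take a new predicate $q^*$ with an extra first argument $H$ of the type of $t$.
2. In $A$ and in the rules outside $Q$, replace each such $q$ by $q^*\,H$, and replace the selected occurrences of $t$ by $H$.
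3. Add the rule $c\,H\leftarrow A^*$, where $c$ is new and $A^*$ is the transformed $A$.

The substitution $q\mapsto q^*\,t$ maps $\mathrm{Gr}(P)$ isomorphically onto a part of $\mathrm{Gr}(P^*)$ that is closed under dependency. The only rule for $c\,t$ has the image of $A$ as its body. Hence $W_P(A)=W_{P^*}(c\,t)$. In the same way, the value after the replacement is $W_{P^*}(c\,t')$. These two values are equal by Theorem 6.3.

*Uniqueness.* Let $S$ satisfy the postulates, and fix $P$ and $A$. Extend $P$ by a template program, with new predicate constants, that contains $\mathsf{id}_\pi$ and $\mathsf{memo}_\pi$ for each type $\pi$ of a predicate of $P$. Replace every predicate constant $q:\pi$ in $A$ and in the bodies of $P$ by $\mathsf{id}_\pi\,q$. By Abstraction, these steps preserve $S(P,A)$.

The templates $\mathsf{id}_\pi$ and $\mathsf{memo}_\pi$ have the same denotation, so they are indistinguishable by Theorem 6.3. Replacement gives $S(P,A)=S(P^m,A^m)$. By Theorem 7.1 and Finite grounding,
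$$S(P,A)=W_{P^m}(A^m).$$
The right-hand side does not depend on $S$. Since $W$ satisfies the postulates, $S(P,A)=W_P(A)$. ∎
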